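# Sufficient Reductions That Survive Omitted Predictors under a Gaussian Copula

Claude

*Autonomous unpublished manuscript*

**Abstract:** Transformed dimension reduction replaces the $p$ predictors by their normal scores and then looks for linear combinations. It thus assumes that the transformation which makes the predictors normal also makes the reduction linear. We show that this is largely forced by a single requirement: whatever the link, omitting a predictor should not increase the dimension of the reduction. We work under a Gaussian copula, with a real-analytic $d$-dimensional reduction on which each active predictor has a monotone effect. For $p\ge 6d+3$ and almost every correlation matrix, a reduction meeting the requirement is a function of at most $(1+2^d)d$ features. All of them are linear in the normal scores, except possibly for one Mahalanobis distance. Rank conditions lower the number to $2d$, which is sharp, or to $d$. The number is also $d$ for every connected sparse graph, if the reduction is spread over enough predictors. For $d=1$, with at least three active predictors and nonvanishing active derivatives, we list all solutions for every correlation matrix. When fewer than $p/2$ linear features are needed besides the Mahalanobis distance, a rank-based estimator recovers them at the $\sqrt n$ rate.

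## 1 Introduction

Conditional quantiles (Koenker and Bassett 1978) describe how each part of the distribution of a response $Y$ depends on a $p$-dimensional predictor $\mathbf X$. They are hard to estimate nonparametrically unless $\mathbf X$ is first reduced. Linear methods look for a few linear combinations of the predictors; see Li (1991) for the conditional distribution, and Luo et al. (2014) and Christou (2019a) for conditional quantiles. Nonlinear methods allow arbitrary functions; see Lee et al. (2013), Christou et al. (2021) and, more recently, Xu et al. (2025) and Zeng and Bura (2026). This generality has a price, since an arbitrary smooth function of $p$ variables can only be estimated at a $p$-dimensional rate (Stone 1982).

Wang et al. (2014) proposed a compromise, which Christou (2019b) developed for conditional quantiles. It makes two assumptions. First, the vector $\mathbf Z$ of normal scores of $\mathbf X$ is jointly normal. Second, the reduction is linear in $\mathbf Z$. The first concerns the design, and the second concerns the regression. The second is adopted for simplicity, and there is no evident reason why one transformation should serve both purposes.

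In this paper we give a reason. The set of recorded predictors is somewhat arbitrary, so low-dimensional structure is of limited use if it disappears when one predictor is left out. We call a $d$-dimensional reduction *stable* if, whatever the link, $d$ smooth functions still suffice after any one predictor is omitted. We then ask which nonlinear reductions are stable. Throughout, $\mathbf Z$ is normal, the reduction is real-analytic, and each active predictor has a monotone effect.

- For almost every correlation matrix with $p\ge6d+3$, a stable reduction is a function of boundedly many linear combinations of $\mathbf Z$ and at most one Mahalanobis distance. Under a rank condition, $d$ such features are enough. Under another rank condition, the same holds for every connected graph of bounded degree (Theorem 3.4).
- For $d=1$, with at least three active predictors whose derivatives do not vanish, we find all stable reductions for every correlation matrix (Theorem 3.5).
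- If there are fewer than $p/2$ linear combinations, they can be estimated at the $\sqrt n$ rate, without smoothing (Theorem 3.6).

It is known that *linear* reductions survive when normal predictors are replaced by normal surrogates (Carroll and Li 1992; Li and Yin 2007). Our results are converses. For independent predictors and $d=1$, stability amounts to the separability studied by Leontief (1947), Debreu (1960) and Gorman (1968), which leads to additive indices with arbitrary components. It is the dependence among the predictors that singles out the normal scores, and we know of no earlier converse in that case. Reductions made of a linear part and a Mahalanobis distance arise in Bura and Forzani (2015), from an assumed elliptical model for $\mathbf X$ given $Y$.

Section 2 recalls the transformed central quantile subspace, and Section 3 states the results. Section 4 gives examples that show their limits, and Section 5 concludes. The proofs are in the Appendix.

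## 2 The Transformed Central Quantile Subspace

Let $F_j$ be the continuous distribution function of $X_j$, let $Z_j=\Phi^{-1}\{F_j(X_j)\}$, and assume that
$$\mathbf Z=(Z_1,\dots,Z_p)^\top\sim N(\mathbf 0,\Sigma),$$
where $p\ge2$ and $\Sigma$ is a nonsingular correlation matrix. Write $Q_\tau(Y|\mathbf Z)$ for the $\tau$th conditional quantile. The *transformed $\tau$th central quantile subspace* of Christou (2019b) is the smallest column space $\mathcal S(\mathbf B)$ such that $Q_\tau(Y|\mathbf Z)$ is a function of $\mathbf B^\top\mathbf Z$.

At a single level, the nonlinear version of this problem is solved by the quantile function itself. We therefore consider maps $\psi:\mathbb R^p\to\mathbb R^d$ that serve all levels, that is,
$$Y\perp\!\!\!\perp\mathbf Z\mid\psi(\mathbf Z).\tag{2.1}$$
We call $\psi$ a *reduction of dimension $d$*. The *link* is the family of laws $P_\theta$ of $Y$ given $\psi(\mathbf Z)=\theta$. If $\psi$ is a function of $\mathbf B^\top z$, then $\mathcal S(\mathbf B)$ contains every transformed central quantile subspace.

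The following notation will be used. Put $\Omega=\Sigma^{-1}$ and
$$\varepsilon_j(z)=(\Omega z)_j .$$
Then $\varepsilon_j(\mathbf Z)$ is a positive multiple of the residual from regressing $Z_j$ on the other scores $\mathbf Z_{-j}$, and it is independent of $\mathbf Z_{-j}$. Two predictors $j\ne k$ are *neighbors* if $\Omega_{jk}\neq0$; this defines the *graph* of $\Sigma$. A predictor is *isolated* if it has no neighbor, and *active* if $\partial_j\psi\not\equiv0$. The *rank* of an analytic map is the largest rank of its Jacobian.

## 3 Stable Reductions

**Definition 3.1.** A reduction $\psi$ of dimension $d$ is *stable* if, for every $j$, there is a $C^1$ map $\phi_j:\mathbb R^{p-1}\to\mathbb R^d$ such that
$$\psi(\mathbf Z)\perp\!\!\!\perp\mathbf Z_{-j}\mid\phi_j(\mathbf Z_{-j}).\tag{3.1}$$

No form is imposed on $\phi_j$. Some smoothness is needed, because one Borel function can encode all of $\mathbf Z_{-j}$. Note that (3.1) holds whenever $\psi(z)$ is a function of $\varepsilon_j(z)$ and $\phi_j(z_{-j})$.

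Call a link *identifiable* if the mixture $\int P_\theta\,\nu(d\theta)$ determines the probability measure $\nu$. For $d=1$, an example is $Y=H\{\psi(\mathbf Z)+e\}$, where $H$ is strictly increasing and $e$ is an independent error whose characteristic function has no zeros.

A *standard reduction of dimension $r$* is a map of one of the forms
$$z\mapsto\mathbf B^\top z\qquad\text{or}\qquad z\mapsto\big(\mathbf B^\top z,\ (z-z_0)^\top\Omega(z-z_0)\big),$$
where $\mathbf B$ has $r$ independent columns in the first case and $r-1$ in the second.

**Proposition 3.2.**

(a) *Consider the property that, for every $j$, the regression of $Y$ on $\mathbf Z_{-j}$ has a $C^1$ reduction of dimension $d$. If $\psi$ is stable, this holds for every link in (2.1). If it holds for one identifiable link, then $\psi$ is stable. Identifiable links exist for every $d$.*

(b) *Every standard reduction $\rho$ is stable. In fact, for every set $S$ of retained predictors, $\rho(\mathbf Z)\perp\!\!\!\perp\mathbf Z_S\mid\rho\{E(\mathbf Z|\mathbf Z_S)\}$.*

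**Proof:** See Appendix B.2.

Our main result is a converse of (b).

**Assumption 3.3.** The map $\psi:\mathbb R^p\to\mathbb R^d$ is real-analytic and has rank $d$. For each active $j$ there is a Borel function $h_j$ such that $h_j\{\psi(z)\}$ is strictly increasing in $z_j$, for every $z_{-j}$.

The second condition holds, for instance, if each active predictor strictly raises, or strictly lowers, some conditional quantile of $Y$. The level may depend on the predictor.

**Theorem 3.4.** *Let $\psi$ be a stable reduction of dimension $d$ that satisfies Assumption 3.3.*

(a) *Let $p\ge6d+3$, and let $\Sigma$ satisfy Assumption A1 of Appendix A, as almost every correlation matrix does. Let $m$ be the number of indices $j$ for which $(\psi,\varepsilon_j)$ has rank $d$. Then $m\le d$, and $\psi$ is a function of a standard reduction of dimension at most $(1+2^m)d$.*

(b) *Suppose in addition that $(\psi,z_J,\varepsilon_J)$ has rank $3d$ for every set $J$ of $d$ indices. Then $\psi$ is a function of a standard reduction of dimension $d$.*

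(c) *Alternatively, let $\Sigma$ be any correlation matrix whose graph is connected, with degrees at most $\Delta$, and let $p\ge(2\Delta+1)d$. Suppose that $(\psi,z_J)$ has rank $d+|J|$ whenever $|J|\le2d\Delta$. Then $\psi$ is a function of a standard reduction of dimension $d$.*

**Proof:** See Appendix B.3.

In (a), $m=0$ unless $\psi$ locally determines one of the residuals of the design. The bound is then $2d$. Each rank condition in (b) and (c) can be checked at a single point, and almost every $d\times p$ Jacobian satisfies it. The condition in (c) says that the Jacobian keeps its rank when any $2d\Delta$ columns are deleted.

For a single index, no condition on $\Sigma$ is needed. Call $j\ne k$ *twins* if some nonzero linear combination $\delta$ of $\varepsilon_j$ and $\varepsilon_k$ involves only $z_j$ and $z_k$.

**Theorem 3.5.** *Let $\Sigma$ be arbitrary, and let $\psi:\mathbb R^p\to\mathbb R$ be real-analytic. Suppose that at least three predictors are active, and that $\partial_j\psi$ has no zeros for active $j$. Then $\psi$ is stable if and only if it is a strictly monotone function of one of the following, where $h$ and the $h_j$ are analytic on $\mathbb R$:*

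(i) $\ b^\top z+\sum_{j\ \mathrm{isolated}}h_j(z_j)$;

(ii) $\ \varepsilon_j+h(z_j)$;

(iii) $\ \varepsilon_j+h(\delta)$, *for twins $j,k$ and $\delta$ as above;*

(iv) $\ c\,\varepsilon_k+e^{\Lambda^\top z}\big\{C_0+\sum_{j\in J}C_j\int_0^{z_j}e^{\kappa_jt}dt\big\}$, *where $\Lambda\ne0$, the form $\Lambda^\top z+\kappa_jz_j$ is a multiple of $\varepsilon_j$ for each $j\in J$, and $c=0$ unless $\Lambda_l=0$ for all $l\ne k$.*

*If there are no twins, only (i) and (ii) are needed. If every predictor has between $1$ and $\Delta$ neighbors, where $\Delta\ge2$, and more than $2\Delta$ predictors are active, then $\psi$ is stable if and only if it is a function of a linear combination $b^\top z$.*

**Proof:** See Appendix B.4.

We now turn to estimation. A standard reduction of dimension $r$ is a function of $z^\top\Omega z$ and at most $r$ linear forms. Hence, in Theorem 3.4(a) with $m=0$, and in parts (b) and (c), model (2.1) implies that
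$$Y\perp\!\!\!\perp\mathbf Z\mid(\mathbf B^\top\mathbf Z,\ \mathbf Z^\top\Omega\mathbf Z)\quad\text{for some }\mathbf B\text{ of rank less than }p/2.\tag{3.2}$$
The nonlinear problem has become finite-dimensional. The algorithm below finds the rotations of the standardized scores that preserve their joint law with $Y$. It uses a Fourier candidate matrix, as in Zhu and Zeng (2006), and reads symmetries from a null space, as in Cahill et al. (2023).

---

**Algorithm 1:** Let $\{Y_i,\mathbf X_i\}_{i=1}^n$ be i.i.d. observations.

1. Put $\widehat Z_{ij}=\Phi^{-1}\{R_{ij}/(n+1)\}$, where $R_{ij}$ is the rank of $X_{ij}$ among the observations of predictor $j$. Put $\widehat\Sigma=n^{-1}\sum_i\widehat{\mathbf Z}_i\widehat{\mathbf Z}_i^\top$ and $\widehat{\mathbf W}_i=\widehat\Sigma^{-1/2}\widehat{\mathbf Z}_i$.
2. With $\gamma$ the standard normal law on $\mathbb R\times\mathbb R^p$, form
$$\widehat K(s,t)=\frac1n\sum_{i=1}^n e^{\mathrm i(sY_i+t^\top\widehat{\mathbf W}_i)}\big(\widehat{\mathbf W}_it^\top-t\widehat{\mathbf W}_i^\top\big),\qquad \widehat{\mathcal M}=\mathrm{Re}\int\mathrm{vec}(\widehat K)\,\mathrm{vec}(\widehat K)^*\,d\gamma .$$
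3. Take orthonormal eigenvectors of $\widehat{\mathcal M}$ for the eigenvalues above $n^{-1/4}$. Reshape them into $p\times p$ matrices $\widehat E_l$, and put $\widehat{\mathcal C}=\sum_l\widehat E_l\widehat E_l^\top$.
4. Let $\widehat{\mathbf B}$ be $\widehat\Sigma^{-1/2}$ times the matrix of eigenvectors of $\widehat{\mathcal C}$ with eigenvalues above $p/4$. Report $\widehat{\mathbf B}^\top\widehat{\mathbf Z}_i$ and $\|\widehat{\mathbf W}_i\|^2$.

---

**Theorem 3.6.** *Under (3.2), there is a unique subspace $\mathcal S^*=\mathcal S(\mathbf B)$ of smallest dimension for which the conditional independence holds. With probability tending to one, $\widehat{\mathbf B}$ has $\dim\mathcal S^*$ columns. The orthogonal projections onto $\mathcal S(\widehat{\mathbf B})$ and $\mathcal S^*$ differ by $O_p(n^{-1/2})$, and $\widehat\Sigma^{-1}-\Omega=O_p(n^{-1/2})$.*

**Proof:** See Appendix B.5.

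**Remark 3.7.** Theorem 3.6 needs no condition on the link. The iteration in Algorithm 2 of Christou (2019b) could not be used here. For standard normal $\mathbf W$, the vector $E\{Q_\tau(Y|\beta^\top\mathbf W)\mathbf W\}$ is a multiple of $\beta$, so after standardization that iteration produces no new population directions.

## 4 Examples

**Example 1:** Let $\Sigma_{jk}=0.5^{|j-k|}$, a design used by Christou (2019b). Its graph is a path. Let $Y=\psi(\mathbf Z)+e$, with independent normal error and with $\psi$ as in Theorem 3.5, and let at least five predictors be active. Then there are only two possibilities. Either all transformed central quantile subspaces equal the same line, or omitting some predictor leaves a regression with no scalar $C^1$ reduction.

The next two examples use the following observation. Suppose that the gradients of the components of $\psi$, over all $z$, span a space $F$ with $\dim F\le p/2$. Then $\psi$ is not a function of a standard reduction of dimension less than $\dim F$. Otherwise the gradients would lie in $\mathcal S(\mathbf B)+\mathbb R\,\Omega(z-z_0)$ for almost every $z$. As $\Omega(z-z_0)\notin F+\mathcal S(\mathbf B)$ for almost every $z$, this gives $F\subset\mathcal S(\mathbf B)$, a contradiction. Both examples apply to almost every $\Sigma$.

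**Example 2:** *The bound $2d$ is sharp.* Let $p\ge 6d+3$ and $\psi_i=\varepsilon_i+e^{z_i}$ for $i\le d$. For $j>d$ the derivative $\partial_j\psi$ is constant, so (3.1) holds. For $j\le d$, take for $\phi_j$ the form $\varepsilon_j-\Omega_{jj}z_j$, together with the values at $z_j=0$ of the $\psi_i$, $i\neq j$. Thus $\psi$ is stable. Assumption 3.3 holds, $m=0$, and $\dim F=2d$.

**Example 3:** *Without the restriction $m=0$, the bound must be exponential in $d$.* Let $|J|=k$, let $p$ be large, and let
$$\psi=\Big(z_J,\ \varepsilon_J,\ \sum_{A\subset J}(b_A^\top z)\prod_{i\in A}z_i\Big),$$
where the $b_A$ are generic vectors supported outside $J$. Here $d=2k+1$, and Assumption 3.3 holds. For $j\notin J$, the derivative $\partial_j\psi$ depends only on $z_J$, so we may take for $\phi_j$ the value of $\psi$ when $z_j$ is chosen to make $\varepsilon_j=0$. For $j\in J$, take $z_{J\setminus\{j\}}$, the $k$ forms $\varepsilon_i-\Omega_{ij}z_j$ with $i\in J$, and the two coefficients of the last component as an affine function of $z_j$. Thus $\psi$ is stable, while $\dim F=2k+2^k$.

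**Example 4:** *Some condition on $\Sigma$ is needed in Theorem 3.4.* Under equal correlations, $\psi=(\sum_jz_j,\sum_je^{z_j})$ is stable: take for $\phi_j$ the same two sums with term $j$ removed. A function of a standard reduction of dimension $r$ has, at a generic point, a Hessian that differs from a multiple of $\Omega$ by a matrix of rank at most $r$. For $\sum_je^{z_j}$ this forces $r\ge p-2$. Moreover, when the common correlation is negative, $\sum_je^{\varepsilon_j}$ is a stable increasing index of type (iv).

## 5 Discussion

In the cases covered by Theorem 3.4, a nonlinear reduction either gains a dimension when some predictor is omitted, or is captured by a bounded number of linear combinations of the normal scores and one Mahalanobis distance. This justifies transformed dimension reduction, and it identifies the one nonlinear feature that should be added to it.

The results have limits. To infer stability from a single regression, we need an identifiable link. Some such condition is unavoidable, since a binary response always has the scalar reduction $\Pr(Y=1|\mathbf Z_{-j})$. For a scalar response and $d\ge2$, identifiability is restrictive; it fails for the normal location-scale link. We have not treated nonanalytic reductions, nonmonotone effects or other copulas. For $d\ge2$ we have not classified the stable reductions for special dense matrices such as that of Example 4.

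## Appendix A: Notation and Assumptions

**Notation**

**N1.** An analytic map attains its rank on a dense open set. Local arguments take place on a small connected open set where the finitely many maps involved have constant rank. We shrink this set without comment.

**N2.** We use the following consequence of the constant rank theorem. If $\Psi$ is analytic of constant rank, an analytic function $f$ is locally an analytic function of $\Psi$ if and only if $df$ lies everywhere in the span of the components of $d\Psi$.

**N3.** For a set $A$ of indices, $\partial^A=\prod_{j\in A}\partial_j$.

**Assumption**

**A1.** Let $I$ be any set of at least $p-d$ indices, and let $\alpha\in\mathbb R^I$. If the matrix $\big((\alpha_j-\alpha_k)\Omega_{jk}\big)_{j,k\in I}$ has rank at most $2d$, then all but at most $d$ of the $\alpha_j$ are equal.

## Appendix B: Proof of Main Results

### B.1 Some Lemmas

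**Lemma B.1.** *If $\psi$ is stable and satisfies Assumption 3.3, then $(\varepsilon_j,\psi,\partial_j\psi,\partial_j^2\psi)$ has rank at most $d+1$, for every $j$.*

**Proof:** This is clear for inactive $j$. For active $j$, use the coordinates $(t,x)=(\varepsilon_j,z_{-j})$, in which $\partial_j=\Omega_{jj}\partial_t$, and write $\psi=c(t,x)$. The conditional law $\nu_x$ of $\psi(\mathbf Z)$ given $\mathbf Z_{-j}=x$ is the law of $c(\varepsilon,x)$, where $\varepsilon\sim N(0,\Omega_{jj})$.

We first show that $\nu_x$ determines the curve $c(\cdot,x)$. Let $G_x$ be the distribution function of $h_j$ under $\nu_x$. By monotonicity,
$$G_x[h_j\{c(t,x)\}]=\Pr(\varepsilon\le t).$$
Thus $\nu_x$ determines the joint law of $\varepsilon$ and $c(\varepsilon,x)$. It therefore determines $c(t,x)$ for almost every $t$, and by continuity for every $t$.

By (3.1), outside a null set, $\phi_j(x)=\phi_j(\tilde x)$ implies $\nu_x=\nu_{\tilde x}$, and hence $c(\cdot,x)=c(\cdot,\tilde x)$. The Jacobian of $\phi_j$ has locally constant rank on a dense open set. Near a point of this set there are $C^1$ coordinates $(x',x'')$, with $\dim x'\le d$, in which $\phi_j$ depends only on $x'$. By Fubini's theorem and continuity, $c$ does not depend on $x''$. So $t$, $c$, $\partial_tc$ and $\partial_t^2c$ depend only on $(t,x')$. The rank bound follows on a dense set, and hence everywhere. ∎

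**Lemma B.2.** *If $p\ge6d+3$, almost every correlation matrix satisfies Assumption A1.*

**Proof:** Assumption A1 is unchanged when $\Omega$ is replaced by $D\Omega D$, with $D$ positive diagonal. The map $(D,\Sigma)\mapsto D\Sigma^{-1}D$ is a diffeomorphism onto the positive definite matrices. By Fubini's theorem, it is enough to treat almost every symmetric $\Omega$. We may assume that $\Omega_{PQ}$ is nonsingular for all disjoint sets $P,Q$ of size $d+1$.

Suppose that $I$ and $\alpha$ violate A1. Let $M$ be the matrix in A1, and let $\ell=|I|\ge5d+3$. If $\alpha$ takes one value on a set $Q$ of size $d+1$, choose a set $P$ of size $d+1$ on which it avoids that value. Then $M_{QQ}=0$ and $M_{PQ}$ is nonsingular. So the principal submatrix on $P\cup Q$ has rank $2d+2$, a contradiction.

Hence every level set of $\alpha$ has at most $d$ elements. Fix one of the finitely many possible partitions into level sets. At most $\ell(d-1)/2$ pairs lie within a level set. Since $M$ is skew-symmetric of rank at most $2d$, we can write $M=VU^\top-UV^\top$ with $\ell\times d$ matrices $U$ and $V$. For all other pairs,
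$$\Omega_{jk}=\frac{(VU^\top-UV^\top)_{jk}}{\alpha_j-\alpha_k}.$$
The $\ell(\ell-1)/2$ off-diagonal entries of $\Omega_{II}$ are therefore a smooth function of at most
$$2d\ell+\ell+\ell(d-1)/2=\ell(5d+1)/2<\ell(\ell-1)/2$$
parameters. Such matrices form a null set. ∎

The next lemma is a version, for foliations, of the classical fact that totally umbilical submanifolds are planes or spheres.

**Lemma B.3.** *Let $y=(y_1,\dots,y_r)$, $r<p$, be an analytic submersion on an open subset of $\mathbb R^p$. Suppose that*
$$\nabla y_i(w)=a_i(y)\,w+u_i(y)$$
*for analytic scalar functions $a_i$ and vector functions $u_i$. Then, on some open subset, $N(w)=\mathrm{span}\{\nabla y_i(w)\}$ is either a fixed space $N_0$, or equals $N_0+\mathbb R(w-w_0)$ for a fixed point $w_0$ and a fixed space $N_0$ of dimension $r-1$.*

**Proof:** The hypothesis is preserved under changes of the coordinates $y$, and $a=(a_i)$ transforms as a vector field. So we may assume that either $a\equiv0$ or $a\equiv(0,\dots,0,1)$. Put $r_0=r$ in the first case and $r_0=r-1$ in the second.

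The matrix
$$H_i=\nabla^2y_i-a_iI=\sum_l(\partial u_i/\partial y_l)\,\nabla y_l^\top$$
is symmetric and vanishes on $N^\perp$. Hence $H_i=\sum_{k,l}c^i_{kl}\nabla y_k\nabla y_l^\top$, with analytic coefficients symmetric in $k$ and $l$, and
$$\partial u_i/\partial y_l=\sum_kc^i_{kl}\nabla y_k .$$
In the second case, differentiate this identity in a nonzero direction $\xi\in N^\perp$. The left side is a function of $y$, so its derivative is zero. Since $(\nabla^2y_k)\xi=a_k\xi$, the derivative of the right side has component $c^i_{rl}\,\xi$ in $N^\perp$. Thus $c^i_{rl}=0$.

In both cases, then, every $H_i$ has its range in $N_0=\mathrm{span}\{\nabla y_k:k\le r_0\}$. For $i\le r_0$, this says that all derivatives of a frame of $N_0$ stay in $N_0$, so $N_0$ is constant. In the second case, the statement for $i=r$ says that $\nabla y_r-w$ is constant modulo $N_0$. ∎

**Lemma B.4.** $\big(n^{-1}\sum_i\|\widehat{\mathbf Z}_i-\mathbf Z_i\|^{3/2}\big)^{2/3}=O_p(n^{-1/2})$.

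**Proof:** Consider one coordinate. The quantity is then the Wasserstein distance $\mathcal W_{3/2}$ between the empirical law $\mu_n$ of a standard normal sample and the uniform law $\pi_n$ on the points $\Phi^{-1}\{i/(n+1)\}$. Bobkov and Ledoux (2019) prove that $E\,\mathcal W_q^q\{\mu_n,N(0,1)\}=O(n^{-q/2})$ for $1\le q<2$.

For $\pi_n$, note that $i/(n+1)$ lies in the cell $[(i-1)/n,i/n]$. The oscillations of $\Phi^{-1}$ over the interior cells sum to $O(\sqrt{\log n})$. Hence these cells together contribute $O\{(\log n)^{3/4}/n\}$ to $\mathcal W_{3/2}^{3/2}\{\pi_n,N(0,1)\}$. So do the two end cells, because $\Phi^{-1}(u)^2\le2\log(1/u)$ for $u\le1/2$. This is $o(n^{-3/4})$, and the triangle inequality completes the proof. ∎

### B.2 Proof of Proposition 3.2

(a) The law of $Y$ given $\mathbf Z_{-j}=x$ is $\int P_\theta\,\nu_x(d\theta)$, with $\nu_x$ as in Lemma B.1. It is a function of $\phi_j(x)$ whenever $\nu_x$ is. For an identifiable link the converse holds too, since an injective Borel map between standard Borel spaces has a Borel inverse.

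To construct such a link, take continuous functions $f_i:\mathbb R^d\to[0,1]$, $i\ge1$, whose integrals determine probability measures. Let $Y$ be uniform on $[i,i+1]$ with probability $2^{-i}f_i(\theta)$, and uniform on $[0,1]$ with the remaining probability.

(b) Write $\mathbf Z=\mathbf Z^*+\boldsymbol\xi$, where $\mathbf Z^*=E(\mathbf Z|\mathbf Z_S)$. The vector $\boldsymbol\xi$ is independent of $\mathbf Z_S$ and vanishes on $S$, while $\Omega\mathbf Z^*$ vanishes outside $S$. So $\boldsymbol\xi^\top\Omega\mathbf Z^*=0$, and $\rho(\mathbf Z)-\rho(\mathbf Z^*)$ is a function of $\boldsymbol\xi$ alone. ∎

### B.3 Proof of Theorem 3.4

*Step 1: a first-order system.* Let $N$ be the span of the components of $d\psi$, and let $T$ be the kernel of $d\psi$. Let $I_0$ be the set of $j$ for which $(\psi,\varepsilon_j)$ has rank $d$, and let $I$ be its complement. The forms $d\varepsilon_j$ are independent, so $m=|I_0|\le d$. In (b) and (c) the rank conditions give $I_0=\emptyset$; in (c) this is because $\varepsilon_j$ involves at most $\Delta+1\le2d\Delta$ coordinates.

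By Lemma B.1 and N2, locally
$$\partial_j\psi=V_j(\varepsilon_j,\psi),\qquad j\in I,\tag{B.1}$$
for analytic functions $V_j(s,y)$. Also,
$$\partial_j^2\psi\ \text{ is a function of }(\psi,\partial_j\psi),\qquad j\in I_0.\tag{B.2}$$
Indeed, if $(\psi,\partial_j\psi)$ has rank $d+1$, then (B.2) follows from Lemma B.1. Otherwise $\partial_j\psi$ is a function of $\psi$, and (B.2) follows from the chain rule.

*Step 2: most slopes agree.* For $j\in I$, put $a_j=(\partial_sV_j)(\varepsilon_j,\psi)\in\mathbb R^d$. Differentiating (B.1) gives
$$\partial_k\partial_j\psi=\Omega_{jk}a_j+(\partial_yV_j)\,\partial_k\psi .$$
Fix a point, and choose $\lambda\in\mathbb R^d$ such that the numbers $\alpha_j=\lambda^\top a_j$ differ whenever the vectors $a_j$ differ. Put $u_j=(\partial_yV_j)^\top\lambda$ and $v_j=\partial_j\psi$. Equality of mixed derivatives gives
$$M_{jk}:=(\alpha_j-\alpha_k)\Omega_{jk}=v_j^\top u_k-u_j^\top v_k,\qquad j,k\in I.\tag{B.3}$$
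So $M$ has rank at most $2d$. If $I_0=\emptyset$, then also $\xi^\top M\eta=0$ for all $\xi,\eta\in T$.

In case (a), Assumption A1 shows that the $a_j$, $j\in I$, agree outside a set $J\subset I$ of size $d$. There are finitely many choices of $J$, and each is valid on a closed set of points. One of these sets has interior, so we may take $J$ fixed.

In case (b), subtract the common value from $\alpha$. This leaves $M$ unchanged, and gives
$$0=\xi^\top M\eta=\sum_{j\in J}\alpha_j\{\xi_j\varepsilon_j(\eta)-\eta_j\varepsilon_j(\xi)\},\qquad\xi,\eta\in T.$$
By the rank condition, $(z_J,\varepsilon_J)$ maps $T$ onto $\mathbb R^{2d}$. Hence $\alpha=0$, and all the $a_j$ agree.

In case (c), choose at most $2d$ columns that span the column space of $M$. Each has at most $\Delta$ nonzero entries, so $M$ has at most $2d\Delta$ nonzero rows. By skew-symmetry, $M$ is supported on $L\times L$ for a set $L$ with $|L|\le2d\Delta$. By the rank condition, $z_L$ maps $T$ onto $\mathbb R^L$, so $M=0$. The graph is connected, so again all the $a_j$ agree.

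From now on take $J=\emptyset$ in cases (b) and (c). In all cases put $S=I\setminus J$, and let $a$ be the common value of the $a_k$, $k\in S$.

*Step 3: the common slope is a function of $\psi$.* For every $k\in S$, each component of $da$ lies in $N+\mathbb R\,d\varepsilon_k$. We have $|S|\ge d+2$ in all three cases, so two of these forms $d\varepsilon_k$ are independent modulo $N$. Hence $da\in N$, and $a$ is a function of $\psi$. By (B.1), the differential of $\partial_k\psi-\varepsilon_ka$ also lies in $N$. Therefore
$$\partial_k\psi-\varepsilon_ka\ \text{ is a function of }\psi,\qquad k\in S.\tag{B.4}$$

*Step 4: absorbing the exceptional indices.* Define
$$\Psi=\big(\varepsilon_J,\ (\partial^A\psi)_{A\subset I_0}\big).$$
Its components include $\psi$, and its rank $r$ is at most $|J|+2^md$. In cases (b) and (c), $\Psi=\psi$ and $r=d$. Let $\mathcal A$ be the set of analytic functions of $\Psi$, with vector functions treated componentwise.

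For $j\in I_0$ we claim that $\partial_j\mathcal A\subset\mathcal A$. It is enough to check the components of $\Psi$. The derivatives of $\varepsilon_J$ are constant. If $j\notin A$, then $\partial_j\partial^A\psi$ is itself a component. If $j\in A$, it equals $\partial^{A\setminus\{j\}}\partial_j^2\psi$, which by (B.2) and the chain rule is a function of the $\partial^{A'}\psi$ with $A'\subset A$. This proves the claim.

Next, $\partial_k\psi-\varepsilon_ka\in\mathcal A$ for *every* $k$. For $k\in S$ this is (B.4). For $k\in J\cup I_0$, both $\varepsilon_k$ and $\partial_k\psi$ belong to $\mathcal A$. Applying $\partial^A$, $A\subset I_0$, and using the claim, we get
$$\partial_k\partial^A\psi-\varepsilon_k\,\partial^Aa\in\mathcal A,\qquad\partial^Aa\in\mathcal A.$$
Thus every component $f$ of $\Psi$ satisfies $\nabla_zf=a_f\,\Omega z+u_f$, with $a_f,u_f\in\mathcal A$. For the components $\varepsilon_j$ this holds with $a_f=0$.

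*Step 5: conclusion.* If $r=p$, the identity map is a standard reduction of the required dimension. Otherwise put $w=\Sigma^{-1/2}z$. Then $\nabla_wf=a_fw+\Sigma^{1/2}u_f$, so Lemma B.3 applies to $r$ independent components of $\Psi$. Let $P$ be the orthogonal projection onto $N_0^\perp$.

In the first case of the lemma, $P\nabla_w\psi_i=0$ for all $i$ on an open set, and by analyticity on $\mathbb R^p$. So $\psi$ is a function of $r$ linear forms.

In the second case, $P\nabla_w\psi_i\wedge P(w-w_0)=0$ on an open set, and hence on $\mathbb R^p$. The fibers of
$$w\mapsto\big((I-P)w,\ \|w-w_0\|^2\big)$$
are points or spheres of dimension $p-r\ge1$, so they are connected. The identity says that $d\psi$ vanishes along them. Hence $\psi$ is a function of this map, which in the coordinates $z$ is a standard reduction of dimension $r$. ∎

### B.4 Proof of Theorem 3.5

*Sufficiency.* Let $\varphi$ be one of the listed functions. Suppose that
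$$\partial_l\varphi=\Lambda_l\varphi+f_l(\varepsilon_l)\tag{B.5}$$
for a constant $\Lambda_l$ and a function $f_l$. Along a line in direction $l$, this is a linear differential equation in $\varepsilon_l$. So $\varphi$ is a function of $\varepsilon_l$ and of its own value at the point of that line where $\varepsilon_l=0$, and (3.1) holds for $l$.

Direct differentiation gives (B.5) for all $l$ in (i) and (iv), for $l\ne j$ in (ii), and for $l\notin\{j,k\}$ in (iii). For each remaining $l$, $\varphi$ is a function of $\varepsilon_l$ and one other linear form. That form can be chosen free of $z_l$, so (3.1) holds again.

*Necessity.* Assumption 3.3 holds, so Lemma B.1 applies. We first show that, on some open set, an invertible analytic function $\varphi$ of $\psi$ has one of the listed forms, possibly with an added quadratic term. The following observation is used twice.

(L) Suppose that $\partial_l\psi=V_l(\psi)$ for all $l$ in a set containing an active index $l_0$. Put $\varphi=\int^\psi dy/V_{l_0}(y)$. Then $\partial_{l_0}\varphi=1$. For each $l$ in the set, $\partial_l\varphi$ is a function of $\varphi$ with zero derivative in $z_{l_0}$, so it is constant.

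*Case 1: $\psi$ is a function of $(\varepsilon_j,\varepsilon_k)$ for some $j\ne k$.* Let $l\notin\{j,k\}$. Then $d(\partial_l\psi)$ lies in the span of $d\varepsilon_j$ and $d\varepsilon_k$. By Lemma B.1 it also lies in the span of $d\varepsilon_l$ and $d\psi$. So it is a multiple of $d\psi$. Some index $l_0\notin\{j,k\}$ is active, and (L) applies.

As a function of $(\varepsilon_j,\varepsilon_k)$, $\varphi$ therefore has a constant derivative along each vector $(\Omega_{jl},\Omega_{kl})$, $l\notin\{j,k\}$. If these vectors span $\mathbb R^2$, then $\varphi$ is affine. Otherwise $j$ and $k$ are twins, with $\delta=\Omega_{kl_0}\varepsilon_j-\Omega_{jl_0}\varepsilon_k$. Label them so that $\Omega_{jl_0}\ne0$. Then $\Omega_{jl_0}\varphi=\varepsilon_j+h(\delta)$, which is (iii).

If Case 1 fails, every $(\varepsilon_j,\varepsilon_k,\psi)$ with $j\neq k$ has rank three. Locally $\partial_j\psi=V_j(\varepsilon_j,\psi)$ for all $j$. Equality of mixed derivatives gives
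$$\Omega_{jk}\{\partial_sV_j(s,y)-\partial_tV_k(t,y)\}=V_j(s,y)\,\partial_yV_k(t,y)-V_k(t,y)\,\partial_yV_j(s,y),\tag{B.6}$$
where $s$, $t$ and $y$ vary independently. Let $J_0=\{j:\partial_sV_j\not\equiv0\}$.

*Case 2: $J_0\subset\{j\}$ for some $j$.* By (L), $\varphi=\sum_{l\ne j}b_lz_l+h(z_j)$, with $b\ne0$. If $h$ is affine or $j$ is isolated, this is (i). Otherwise Lemma B.1 makes $dz_j$, $d\varepsilon_j$ and $d\varphi$ dependent. Then $b$ is a multiple of $(\Omega_{jl})_{l\ne j}$, which gives (ii).

*Case 3: $|J_0|\ge2$.* Apply $\partial_s\partial_t$ to (B.6). For $j\ne k$, the functions $\partial_sV_j(s,\cdot)$ and $\partial_tV_k(t,\cdot)$ have zero Wronskian. Since two indices contribute nonzero functions, all of them are multiples of one function $\omega(y)$, which we may assume has no zeros.

Replace $\psi$ by $\varphi=\int^\psi dy/\omega(y)$. Then $V_j(s,y)=f_j(s)+v_j(y)$, and $f_j$ is nonconstant exactly when $j\in J_0$. Applying $\partial_s$ to (B.6) gives $\Omega_{jk}f_j''(s)=f_j'(s)v_k'(y)$. For each $k$ there is a $j\in J_0\setminus\{k\}$, so $v_k'$ is a constant $\Lambda_k$. Absorbing constants into the $f_l$, we obtain (B.5) for all $l$, together with
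$$\Omega_{jl}f_j''=\Lambda_lf_j',\qquad l\ne j.\tag{B.7}$$

Suppose first that $\Lambda=0$. Then (B.6) reads $\Omega_{jk}\{f_j'(s)-f_k'(t)\}=0$. On each connected component $C$ of the graph with $|C|\ge2$, the $f_j'$ equal one constant $\beta_C$. Up to an additive constant,
$$\varphi=b^\top z+\sum_{j\ \mathrm{isolated}}h_j(z_j)+\tfrac12\sum_C\beta_C\,z_C^\top\Omega_{CC}z_C.\tag{B.8}$$

Suppose next that $\Lambda_k\ne0$ for some $k$. By (B.7), every $j\in J_0\setminus\{k\}$ is a neighbor of $k$. Thus every $j\in J_0$ has a neighbor, and (B.7) gives constants $\lambda_j$ such that
$$f_j''=\lambda_jf_j',\qquad\Lambda_l=\lambda_j\Omega_{jl}\quad(l\ne j).\tag{B.9}$$
Here $\lambda_j\ne0$, except possibly for $j=k$. Let $J=\{j\in J_0:\lambda_j\ne0\}$ and $\kappa_j=\lambda_j\Omega_{jj}-\Lambda_j$. For $j\in J$,
$$f_j(s)=C_je^{\lambda_js}+\text{const},\qquad\lambda_j\varepsilon_j=\Lambda^\top z+\kappa_jz_j .$$
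If $k\in J_0\setminus J$, then $\Lambda_l=0$ for $l\ne k$, and we define $c$ by $f_k(s)=-c\Lambda_ks+\text{const}$. Otherwise put $c=0$. The remainder
$$R=\varphi-c\,\varepsilon_k-e^{\Lambda^\top z}\sum_{j\in J}C_j\int_0^{z_j}e^{\kappa_jt}dt$$
satisfies $\nabla R=R\Lambda+\zeta$ for a constant vector $\zeta$. Symmetry of its Hessian makes $\zeta$ a multiple of $\Lambda$. So $R=C_0e^{\Lambda^\top z}+\text{const}$, which gives (iv).

*Passing from local to global.* On the open set, $\partial_i\varphi=\partial_l\varphi\cdot\partial_i\psi/\partial_l\psi$ for every active $l$. Consider one of the functions $h$ or $h_j$ above, and choose a coordinate $z_i$ on which its argument depends. In each case there is an active $l\neq i$ such that $\partial_l\varphi$ does not depend on $z_i$. Along a line in direction $i$, the identity then extends the derivative of this function analytically to $\mathbb R$, because $\partial_l\psi$ has no zeros. So $\varphi$ extends to $\mathbb R^p$ with the same form, and $d\varphi\wedge d\psi=0$ everywhere.

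Let $u$ be the vector of signs of the partial derivatives of $\psi$. Each line parallel to $u$ meets each nonempty level set of $\psi$ exactly once, and transversally. Hence the level sets are connected hypersurfaces, and $\varphi=H(\psi)$ for an analytic $H$.

If $H'$ had a zero, then $\nabla\varphi$ would vanish on a level set. In Cases 1 and 2 this is impossible, because one partial derivative of $\varphi$ is a nonzero constant. In Case 3, (B.5) would make $f_j(\varepsilon_j)$, and hence $\varepsilon_j$, constant on this hypersurface for two different $j$, which is also impossible. So $H$ is strictly monotone. In particular $\varphi$ is monotone in each coordinate, which forces $\beta_C=0$ in (B.8). This proves the classification.

*The last two assertions.* Form (iii) requires twins. Form (iv) arose only under (B.9), which makes any two members of $J_0$ twins.

Now let all degrees lie between $1$ and $\Delta$. Form (i) is then linear. Forms (ii) and (iii) involve at most $\Delta+2\le2\Delta$ predictors. Under (B.9), choose $j\in J_0\setminus\{k\}$. Then $\varphi$ involves only the neighbors of $j$ and the neighbors of $k$, which include $j$ and $k$ themselves. These are at most $2\Delta$ predictors. So only (i) can have more than $2\Delta$ active predictors. ∎

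### B.5 Proof of Theorem 3.6

*Population level.* Let $\mathbf W=\Sigma^{-1/2}\mathbf Z$. Call a subspace $\mathcal V$ *admissible* if $Y\perp\!\!\!\perp\mathbf W\mid(P_{\mathcal V}\mathbf W,\|\mathbf W\|)$. Then the law of $(Y,\mathbf W)$ is invariant under all orthogonal maps that fix $\mathcal V$ pointwise. Conversely, when $\dim\mathcal V^\perp\ge2$, invariance under the rotations of $\mathcal V^\perp$ implies admissibility. Let $\mathcal V$ be admissible of smallest dimension $r$. By (3.2), $r<p/2$.

Let $K$ and $\mathcal M$ be the population versions of $\widehat K$ and $\widehat{\mathcal M}$. The range $\mathcal L$ of $\mathcal M$ is the span of the real and imaginary parts of the skew-symmetric matrices $K(s,t)$. Let $\chi$ be the characteristic function of $(Y,\mathbf W)$. For skew-symmetric $A$,
$$\frac{d}{d\theta}\chi(s,e^{\theta A}t)\Big|_{\theta=0}=\frac{\mathrm i}{2}\,\mathrm{tr}\{A^\top K(s,t)\}.$$
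So the rotations $e^{\theta A}$, $\theta\in\mathbb R$, preserve the joint law if and only if $A\perp\mathcal L$.

Relative to $\mathcal V\oplus\mathcal V^\perp$, the elements of $\mathcal L$ therefore have the form
$$\begin{pmatrix}A_0&G\\-G^\top&0\end{pmatrix}.$$
For orthogonal $O$ fixing $\mathcal V$ pointwise, we have $K(s,Ot)=OK(s,t)O^\top$, so $\mathcal L$ is invariant under conjugation by $O$. Taking $O=-I$ on $\mathcal V^\perp$ shows that $\mathcal L$ is the direct sum of its $A_0$ part and its $G$ part.

The space of blocks $G$ is closed under right multiplication by orthogonal matrices, and these span all square matrices. It thus consists of all blocks whose columns lie in some subspace $\mathcal V_1\subset\mathcal V$. If a nonzero $v\in\mathcal V$ were orthogonal to $\mathcal V_1$, all rotations of $\mathcal V^\perp\oplus\mathbb Rv$ would preserve the joint law. This contradicts the minimality of $r$, so $\mathcal V_1=\mathcal V$.

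Put $\mathcal C=\sum_lE_lE_l^\top$, where $(E_l)$ is an orthonormal basis of $\mathcal L$. This matrix is a linear function of the orthogonal projection onto $\mathcal L$. For the $G$ part, use the basis $(vx^\top-xv^\top)/\sqrt2$, where $v$ and $x$ run through orthonormal bases of $\mathcal V$ and $\mathcal V^\perp$. We get
$$\mathcal C=\frac{p-r}{2}P_{\mathcal V}+\frac r2P_{\mathcal V^\perp}+\mathcal C_0,$$
where $\mathcal C_0$ is positive semidefinite with range in $\mathcal V$. Since $r/2<p/4<(p-r)/2$, the space $\mathcal V$ is spanned by the eigenvectors of $\mathcal C$ with eigenvalues above $p/4$. In particular $\mathcal V$ is unique, and $\mathcal S^*=\Sigma^{-1/2}\mathcal V$.

*Sample level.* The empirical third absolute moments of $\mathbf Z_i$ and $\widehat{\mathbf Z}_i$ are $O_p(1)$. By Lemma B.4 and Hölder's inequality, $\widehat\Sigma$ differs from $n^{-1}\sum_i\mathbf Z_i\mathbf Z_i^\top$ by $O_p(n^{-1/2})$. Hence $\widehat\Sigma-\Sigma=O_p(n^{-1/2})$. The bound of Lemma B.4 then also holds for $\widehat{\mathbf W}_i-\mathbf W_i$.

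Replacing $\widehat{\mathbf W}_i$ by $\mathbf W_i$ changes $\widehat K(s,t)$ by at most
$$\frac{2\|t\|}{n}\sum_i\|\widehat{\mathbf W}_i-\mathbf W_i\|\,\big(1+\|t\|\,\|\mathbf W_i\|\big).$$
By Hölder's inequality this is $O_p(n^{-1/2})$ in $L^2(\gamma)$. What remains is an i.i.d. average with mean $K$ and finite second moment in $L^2(\gamma)$. Therefore $\widehat{\mathcal M}-\mathcal M=O_p(n^{-1/2})$.

With probability tending to one, the threshold $n^{-1/4}$ selects exactly $\dim\mathcal L$ eigenvalues. A spectral projection for a separated group of eigenvalues is a locally Lipschitz function of the matrix. Applied to $\widehat{\mathcal M}$, this gives $\widehat{\mathcal C}-\mathcal C=O_p(n^{-1/2})$. Applied to $\widehat{\mathcal C}$, it gives the dimension $r$ with probability tending to one, and $P_{\mathcal V}$ with error $O_p(n^{-1/2})$. Multiplication by $\widehat\Sigma^{-1/2}$ preserves this rate. ∎

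## References

Bobkov, S. and Ledoux, M. (2019) One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Memoirs of the American Mathematical Society* 261(1259).

Bura, E. and Forzani, L. (2015) Sufficient reductions in regressions with elliptically contoured inverse predictors. *Journal of the American Statistical Association* 110, 420–434.

Cahill, J., Mixon, D. G. and Parshall, H. (2023) Lie PCA: density estimation for symmetric manifolds. *Applied and Computational Harmonic Analysis* 65, 279–295.

Carroll, R. J. and Li, K.-C. (1992) Measurement error regression with unknown link: dimension reduction and data visualization. *Journal of the American Statistical Association* 87, 1040–1050.

Christou, E. (2019a) Central quantile subspace. arXiv:1906.00694.

Christou, E. (2019b) Transformed central quantile subspace. arXiv:1906.00696.

Christou, E., Settle, A. and Artemiou, A. (2021) Nonlinear dimension reduction for conditional quantiles. *Advances in Data Analysis and Classification* 15, 937–956.

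Debreu, G. (1960) Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, 16–26. Stanford University Press.

Gorman, W. M. (1968) The structure of utility functions. *Review of Economic Studies* 35, 367–390.

Koenker, R. and Bassett, G. (1978) Regression quantiles. *Econometrica* 46, 33–50.

Lee, K.-Y., Li, B. and Chiaromonte, F. (2013) A general theory for nonlinear sufficient dimension reduction: formulation and estimation. *The Annals of Statistics* 41, 221–249.

Leontief, W. (1947) Introduction to a theory of the internal structure of functional relationships. *Econometrica* 15, 361–373.

Li, B. and Yin, X. (2007) On surrogate dimension reduction for measurement error regression: an invariance law. *The Annals of Statistics* 35, 2143–2172.

Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association* 86, 316–327.

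Luo, W., Li, B. and Yin, X. (2014) On efficient dimension reduction with respect to a statistical functional of interest. *The Annals of Statistics* 42, 382–412.

Stone, C. J. (1982) Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* 10, 1040–1053.

Wang, T., Guo, X., Zhu, L. and Xu, P. (2014) Transformed sufficient dimension reduction. *Biometrika* 101, 815–829.

Xu, S., Yu, Z. and Huang, J. (2025) On conditional stochastic interpolation for generative nonlinear sufficient dimension reduction. arXiv:2512.18971.

Zeng, K. A. and Bura, E. (2026) Learning sufficient low-dimensional structures through conditional optimal transport. arXiv:2607.18861.

Zhu, Y. and Zeng, P. (2006) Fourier methods for estimating the central subspace and the central mean subspace in regression. *Journal of the American Statistical Association* 101, 1638–1651.
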